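\documentclass[11pt, a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Mod}{\mathfrak{M}}

\title{Positive Fisher Information without Consistent Estimators in Models parametrized by a Banach Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A parameter has positive semiparametric Fisher information exactly when its gradient belongs to the range of the adjoint score operator. This paper asks what conditions of this kind can guarantee about estimation. Fix a one-to-one score operator $A$ on a separable Banach space, a bounded open parameter set, and a nonzero continuous linear functional. Consider all dominated, identified, mean-square differentiable models whose information is that of $A$ at every parameter value. The functional is root-n estimable in all of them if and only if the space is finite-dimensional. It is consistently estimable in all of them if and only if the range of $A$ is $\sigma$-compact. When the range is not $\sigma$-compact, there is such a model in which every estimator is inconsistent outside a meagre set. The position of the gradient enters neither criterion. An explicit real-analytic Gaussian model illustrates the failure: it is identified, information for the parameter of interest exceeds one everywhere, and this parameter has no consistent estimator on any open set.
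\end{abstract}

\section{Introduction}

Semiparametric theory describes the difficulty of estimating $\psi(\lambda)$ in a model $\{P_\lambda\colon\lambda\in\Lambda\}$ through two linear objects, the score operator $A$ and the gradient $\dot\psi$. For parameters in a Hilbert space, \citet[Th.~4.1]{vdv} shows that information for $\psi(\lambda)$ is positive if and only if $\dot\psi\in\Ran(A^*)$. \citet[Th.~4.1]{perez} obtains the same equivalence in any normed space and uses it to rule out root-n estimation in two classical problems.

These results give a necessary condition for regular estimation. One may hope for some converse, perhaps after adding global identification, asking for the range condition at all parameter values, or replacing it with a stronger condition on the pair $(A,\dot\psi)$. A converse cannot promise a polynomial rate in general: \citet{ritov} give two problems with positive information where no estimator converges at rate $n^{-a}$ for any $a>0$. That leaves room for better guarantees under favorable score operators, and for a guarantee of consistency under all of them.

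This paper determines when root-n estimability and consistency are guaranteed. I consider bounded open parameter sets in a separable Banach space $V$, nonzero continuous linear functionals, and dominated identified models whose information is given by the same one-to-one operator $A$ at every point. There are three cases. If $V$ is finite-dimensional, root-n estimators always exist. If $V$ is infinite-dimensional and $\Ran(A)$ is $\sigma$-compact, consistent estimators always exist, but no rate is guaranteed. If $\Ran(A)$ is not $\sigma$-compact, there is a model in which each estimator is consistent only on a meagre set of parameters. The last case is the main result. It covers every one-to-one operator that is not compact, including the identity on $\ell_2$. On each non-reflexive space it also covers some compact operators, so the passage from Hilbert to normed spaces changes the answer.

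The closest earlier work is \citet{ritov}. Their conclusion concerns rates in two particular models. Here consistency itself fails, and the operators that allow this are characterized. \citet{robins}, \citet[Sec.~2]{coda} and \citet{graham} give obstructions to uniform or locally uniform consistency, using distributions that change with the sample size. The inconsistency below occurs at fixed distributions. \citet{chen} and \citet{escanciano} show that first-order conditions need not give local identification in nonlinear models, whereas all the models below are globally identified. I am not aware of an earlier smooth, dominated, identified model with information bounded away from zero and no pointwise consistent estimator.

Several ingredients are classical. The positive statements are versions of known existence results \citep{lecam,bkrw}, and I prove them to show that the negative ones are sharp. Category arguments for estimators appear in \citet{putter}. Inverses of linear operators that are not pointwise limits of continuous maps have been studied through weak$^*$ sequential closures, by Vinokurov, Petunin and Plichko and by Saint-Raymond, among others \citep[see the survey by][]{ostrovskii}. The triangular system in Example~\ref{ex:phase} is patterned on the example of \citet{mazurkiewicz} that started that theory. In a linear Gaussian model, however, such pathologies can only affect functionals with zero information. To prescribe the information I adapt the iteration of \citet{nash}. Isometric embeddings were used to realize finite-dimensional Fisher metrics by \citet{le} and \citet{clingman}.

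Section~\ref{sec:setup} defines the class of models and presents the examples, and Section~\ref{sec:overview} summarizes the findings. The main theorem is developed in Section~\ref{sec:main} and applied in Section~\ref{sec:applications}. Section~\ref{sec:conclusion} offers closing remarks. Proofs are collected in the Appendix.

\section{Setup and motivating examples}
\label{sec:setup}

Throughout, $(V,\norm{\cdot})$ is a separable real Banach space and $\Lambda\subseteq V$ is nonempty, bounded and open. The parameter of interest is $\psi(\lambda)$, for a nonzero $\psi\in V^*$. Its gradient is thus $\psi$ at every point.

A model is a family $\{P_\lambda\colon\lambda\in\Lambda\}$ of distributions with densities $p_\lambda$ relative to a $\sigma$-finite measure $\mu$. It is \emph{identified} if $\lambda\mapsto P_\lambda$ is one-to-one. As in \citet{vdv} and \citet{perez}, it is \emph{mean-square differentiable} at $\lambda$ if there is a continuous linear $A_\lambda\colon V\to L_2(P_\lambda)$ with
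\begin{equation}\label{eq:msd}
 t^{-1}\left(\sqrt{p_{\lambda_t}}-\sqrt{p_\lambda}\right)\to\tfrac12(A_\lambda\alpha)\sqrt{p_\lambda}\quad\text{in }L_2(\mu)
\end{equation}
whenever $t^{-1}(\lambda_t-\lambda)\to\alpha$ in $V$ as $t\downarrow0$.

Let $H$ be a Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and let $A\colon V\to H$ be linear, continuous and one-to-one. After shrinking $H$, I take the range $\Ran(A)$ to be dense. Let $\Mod(A)$ be the class of identified models that are mean-square differentiable at every point and satisfy
\begin{equation}\label{eq:info}
 \norm{A_\lambda\alpha}_{L_2(P_\lambda)}=|A\alpha|\quad\text{for all }\lambda\in\Lambda\text{ and }\alpha\in V.
\end{equation}
By \eqref{eq:info}, each $A_\lambda$ is $A$ followed by an isometry. Hence all models in $\Mod(A)$ have, at all points, the same adjoint range $\Ran(A_\lambda^*)=\Ran(A^*)$ and the same semiparametric Fisher information
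\[
 \mathcal{I}\equiv\inf_{\psi(\alpha)\neq0}\frac{|A\alpha|^2}{\psi(\alpha)^2}.
\]

An estimator is a sequence of measurable functions $T_n$ of $n$ independent observations. It is \emph{consistent at} $\lambda$ if $T_n\to\psi(\lambda)$ in $P_\lambda^n$-probability. It \emph{has rate} $r_n$ \emph{at} $\lambda$ if $(T_n-\psi(\lambda))/r_n$ is bounded in $P_\lambda^n$-probability. Neither notion involves uniformity in $\lambda$.

All the counterexamples have the following form. The \emph{Gaussian model with mean} $F\colon\Lambda\to\ell_2$ has observation $X=F(\lambda)+Z$, where $Z$ is a sequence of independent standard normal variables. It is dominated by the law of $Z$.

\begin{ex}[A phase model]\label{ex:phase}
Let $M\equiv\N\cup\N^2\cup\N^3$, with elements written $k$, $ki$ and $kij$. Take $V=\ell_2(M)$ and rescale the coordinates as $\xi_k\equiv2^k\lambda_k$, $\xi_{ki}\equiv2^k\lambda_{ki}$ and $\xi_{kij}\equiv2^i\lambda_{kij}$. With $\chi(s)\equiv s-\sin(2\pi s)/(2\pi)$, define
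\begin{equation}\label{eq:Y}
 Y_k\equiv\xi_k-\sum_i\chi(\xi_{ki}),\qquad
 Y_{ki}\equiv\xi_{ki}+\sum_j\chi(\xi_{kij}),\qquad
 Y_{kij}\equiv\xi_{kij}.
\end{equation}
Given small weights $t_m>0$, consider the Gaussian model whose mean has coordinates
\[
 t_mY_m\quad(m\in M),\qquad t_k\cos(2\pi\xi_k),\quad t_k\sin(2\pi\xi_k)\quad(k\in\N).
\]
The parameter of interest is $\psi(\lambda)\equiv\sum_kt_k\lambda_k$. The functions $Y_m$ identify $\lambda$, and the phases make information for $\psi(\lambda)$ positive. Section~\ref{sec:applications} shows that there is nonetheless no consistent estimator. Information varies with $\lambda$ in this model, but it is constant in a variant on $\ell_1(M)$.
\end{ex}

\begin{ex}[Scores for averages and densities]\label{ex:source}
\citet{perez} works with two score operators. For the average of a known transformation, it is the inclusion of $L_{q'}(P_0)$ in $L_2(P_0)$. For the density at a point, it is $\alpha\mapsto u\alpha/p_0$ on a space of continuous functions, where $u$ is a cutoff. One may ask whether positive information under these operators is by itself a reason for a parameter to be estimable.
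\end{ex}

\begin{ex}[Integration]\label{ex:volterra}
Let $H=L_2[0,1]$, $A\alpha(s)\equiv\int_0^s\alpha$ and $\psi(\alpha)\equiv\int_0^1A\alpha$. One can take $V=L_2[0,1]$ or $V=\mathcal{C}[0,1]$. In both cases $A$ is compact and $\mathcal{I}=1$, but the two choices lead to different guarantees.
\end{ex}

\begin{notation}
When $A$ is fixed, I identify $v\in V$ with $Av$, so that $V$ is a dense subspace of $H$. The set $K$ is the closure in $H$ of the closed unit ball of $V$. The ball $B(v,\rho)$ is open and refers to the norm of $V$. A subset of $V$ is \emph{meagre} if it is a countable union of sets that are nowhere dense for that norm; such a set contains no ball. A subset of $H$ is \emph{$\sigma$-compact} if it is a countable union of sets that are compact for $|\cdot|$. For $g\in H$, I write $\norm{g}_*\equiv\sup_{\norm{v}\le1}(g,v)$, and $g\otimes g$ is the operator $h\mapsto(g,h)g$. Self-adjoint operators are ordered as quadratic forms, and $I$ is the identity.
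\end{notation}

\section{Overview of the results}
\label{sec:overview}

The class $\Mod(A)$ always has a well-behaved member. View $H$ as a subspace of $\ell_2$ and take the Gaussian model with mean $A\lambda$. If $\psi=A^*e$ for some $e\in H$, the sample average of $\sum_pe_pX_p$ is normal with mean $\psi(\lambda)$ and variance $1/(n\mathcal{I})$. In this model the range condition delivers the information bound at every sample size.

A condition stated in terms of the information form and the gradient cannot separate this model from the other members of $\Mod(A)$, even if it is imposed at every point. It can therefore guarantee only what holds throughout the class. I show that
\begin{align*}
 \psi(\lambda)\text{ is root-n estimable in every model of }\Mod(A)&\iff\dim V<\infty,\\
 \psi(\lambda)\text{ is consistently estimable in every model of }\Mod(A)&\iff\Ran(A)\text{ is $\sigma$-compact}.
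\end{align*}
The right-hand sides do not involve $\psi$. In particular, no strengthening of $\psi\in\Ran(A^*)$ helps.

A closed range does not help either. In \citet[Sec.~4.3]{perez}, closedness of $\Ran(A)$ is used to pass from local identifiability to positive information. But a closed infinite-dimensional range is never $\sigma$-compact. For instance, there is an identified model on the open unit ball of $\ell_2$, with information operator equal to the identity everywhere, in which the first coordinate has no consistent estimator.

These are worst-case statements over $\Mod(A)$, and a given model may have further structure that permits estimation. The general constructions are differentiable in the sense of \eqref{eq:msd}; I do not claim that they are Fr\'echet differentiable. Example~\ref{ex:phase} shows that inconsistency also occurs in real-analytic models.

\section{Information and consistency}
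\label{sec:main}

Condition \eqref{eq:info} fixes the Hellinger length of smooth curves in the model. This bounds the distance between two distributions from above, but not from below, because the model may be rolled up. Under $\sigma$-compactness, the upper bound and identification suffice for consistency. In the remaining cases I build a model from two groups of coordinates. The first identifies $\lambda$, but in a very unstable way. The second supplies the missing information and is periodic, so it does nothing to remove the instability.

\subsection{Score operators with $\sigma$-compact range}

The first lemma splits $\sigma$-compactness into two requirements. It is a variant of a known fact on operators with $F_\sigma$ range \citep[see][]{bourgain}.

\begin{lma}\label{lma:sigma}
$\Ran(A)$ is $\sigma$-compact if and only if $A$ is compact and $K\subseteq V$. In that case $K$ is bounded in $V$.
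\end{lma}

Small translates of multiples of $K$ then give compact sets of distributions, and one can test which of them contain the truth.

\begin{prop}\label{prop:positive}
If $\Ran(A)$ is $\sigma$-compact, every model in $\Mod(A)$ has an estimator $\hat\lambda_n$ such that $\lVert\hat\lambda_n-\lambda\rVert\to0$ in probability at each $\lambda\in\Lambda$. If $\dim V<\infty$, it can be chosen so that $\sqrt n\,\lVert\hat\lambda_n-\lambda\rVert$ is bounded in probability at each $\lambda\in\Lambda$.
\end{prop}

\subsection{Models with prescribed information}

For Gaussian models, \eqref{eq:info} asks that the derivative of the mean be an isometry.

\begin{lma}\label{lma:gauss}
Let $O\subseteq H$ be open and convex and contain $\Lambda\cup\{0\}$. Let $F_p\colon H\to\R$ be countably many $C^1$ functions with $\sum_p(\nabla F_p(x),h)^2=|h|^2$ for all $x\in O$ and $h\in H$. Then $F\equiv(F_p-F_p(0))_p$ is a $1$-Lipschitz map from $(O,|\cdot|)$ to $\ell_2$. If $F$ is one-to-one on $\Lambda$, the Gaussian model with mean $F$ belongs to $\Mod(A)$.
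\end{lma}

Given vectors $x_m\in H$, call a function on $H$ \emph{periodic} if it is invariant under translation by each $x_m$. The next lemma fills a deficit of information with periodic coordinates.

\begin{lma}\label{lma:nash}
Let $x_m$ be countably many nonzero vectors of $H$. Let $x\mapsto D(x)$ be a periodic, norm-continuous map from $H$ to self-adjoint operators, with $cI\le D(x)\le I$ for some $c>0$. Assume that either
\begin{enumerate}
\item the $x_m$ are pairwise orthogonal, or
\item $D$ is constant and $G\equiv\{g\in H\colon(g,x_m)\in\Z\text{ for all }m\}$ has dense linear span.
\end{enumerate}
Then there are countably many periodic $C^1$ functions $\Psi_p\colon H\to\R$ such that $\sum_p(\nabla\Psi_p(x),h)^2=(D(x)h,h)$ for all $x,h\in H$.
\end{lma}

A first consequence is that slow rates, as in \citet{ritov}, occur under every infinite-dimensional $A$.

\begin{prop}\label{prop:slow}
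Let $\dim V=\infty$ and let $r_n>0$ tend to zero. There is a Gaussian model in $\Mod(A)$ in which each estimator of $\psi(\lambda)$ has rate $r_n$ only on a meagre set.
\end{prop}

\subsection{General score operators}

To exclude pointwise consistency, it is not enough that distant parameters have nearby distributions. The following stronger property is sufficient. Say that $F\colon\Lambda\to\ell_2$ \emph{aliases} $\psi$ if every nonempty open $U\subseteq\Lambda$ has a nonempty open subset $U'$ and an $\varepsilon>0$ with this property: for each sufficiently small $\delta>0$ there are $w,a_1,a_2,\ldots\in V$ such that $U'+w\subseteq U$, $U'+a_j\subseteq U$, and
\begin{equation}\label{eq:alias}
 \psi(w)\ge\varepsilon,\qquad\norm{a_j}\le\delta,\qquad\lim_{j\to\infty}F(\lambda+a_j)=F(\lambda+w)\ \text{ for all }\lambda\in U'.
\end{equation}
Thus a shift that changes $\psi$ by at least $\varepsilon$ can be imitated, to any accuracy, by shifts of size $\delta$. The point is that $\varepsilon$ does not depend on $\delta$.

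\begin{lma}\label{lma:baire}
If $F\colon\Lambda\to\ell_2$ is continuous and aliases $\psi$, then in the Gaussian model with mean $F$ each estimator of $\psi(\lambda)$ is consistent only on a meagre set.
\end{lma}

By Lemma~\ref{lma:sigma}, $\sigma$-compactness can fail in two ways, and each needs its own construction.

\begin{prop}\label{prop:noncompact}
If $A$ is not compact, $\Mod(A)$ contains a Gaussian model whose mean is continuous and aliases $\psi$.
\end{prop}

Here the shifts $a_j$ are orthogonal in $H$, and $\lambda$ is identified through the system \eqref{eq:Y}. A compact operator leaves no room for such shifts. The second construction uses a point $y\in K\setminus V$ instead. It makes $F$ take the same value at $\lambda+w$ and at $\lambda+ty$, for a small $t>0$. This is compatible with identification, because $\lambda+ty$ is not a parameter value. Still, $\lambda+ty$ is a limit in $H$ of parameter values within distance $t$ of $\lambda$.

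\begin{prop}\label{prop:ghost}
If $K\not\subseteq V$, then $\Mod(A)$ contains a Gaussian model whose mean is continuous and aliases $\psi$.
\end{prop}

Putting the pieces together gives the main result.

\begin{thm}\label{thm:main}
Let $V$ be a separable Banach space, $\Lambda\subseteq V$ a nonempty bounded open set, $A$ a one-to-one continuous linear operator from $V$ to a Hilbert space, and $\psi\in V^*\setminus\{0\}$.
\begin{enumerate}
\item If $\dim V<\infty$, every model in $\Mod(A)$ has an estimator of $\psi(\lambda)$ with rate $n^{-1/2}$ at all $\lambda\in\Lambda$.
\item If $\dim V=\infty$ and $\Ran(A)$ is $\sigma$-compact, every model in $\Mod(A)$ has an estimator of $\psi(\lambda)$ that is consistent at all $\lambda\in\Lambda$. For every positive sequence $r_n\to0$, there is a model in $\Mod(A)$ where each estimator has rate $r_n$ only on a meagre set.
\item If $\Ran(A)$ is not $\sigma$-compact, there is a model in $\Mod(A)$ where each estimator of $\psi(\lambda)$ is consistent only on a meagre set.
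\end{enumerate}
\end{thm}

In the third case, knowing in advance that $\lambda$ lies in a given small ball does not restore consistency. Meagre sets can have full measure under a prior, so there is no conflict with results that derive almost-everywhere consistency from identification \citep{deistler}.

\subsection{Reflexivity and the role of the norm}

The requirement $K\subseteq V$ is automatic in Hilbert spaces. It becomes a restriction exactly when reflexivity is lost.

\begin{prop}\label{prop:reflexive}
If $V$ is reflexive, $\Ran(A)$ is $\sigma$-compact if and only if $A$ is compact. If $V$ is not reflexive, some compact one-to-one $A\colon V\to\ell_2$ has a range that is not $\sigma$-compact. The third case of Theorem~\ref{thm:main} occurs for no $A$ on $V$ if and only if $V$ is reflexive and all continuous linear operators from $V$ to $\ell_2$ are compact.
\end{prop}

Pitt's theorem says that all continuous linear operators from $\ell_p$ to $\ell_2$ are compact when $2<p<\infty$, while the inclusion is not compact when $p\le2$. Thus, for $V=\ell_p$ with $1\le p<\infty$, consistency is guaranteed under every $A$ if and only if $p>2$.

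\section{Applications}
\label{sec:applications}

\paragraph{Example~\ref{ex:phase} (continued).}
On bounded subsets of $\mathbb{C}$ one has $\chi(z)=O(|z|^2)$. Hence $Y_m$, $\cos(2\pi\xi_m)$ and $\sin(2\pi\xi_m)$ extend to holomorphic functions on the complexification of $V$ that are bounded on bounded sets. Let $\nu\colon M\to\N$ be a bijection, let $b_m$ bound these three functions on the complex ball of radius $\nu(m)$, and set $t_m\equiv2^{-\nu(m)}/(1+b_m)$. The series of coordinates of the mean $F$ then converges uniformly on each complex ball, so $F$ is real-analytic.

The system \eqref{eq:Y} can be solved successively for $\xi_{kij}$, $\xi_{ki}$ and $\xi_k$, so the model is identified. The phase coordinates and the Cauchy--Schwarz inequality give
\[
 \norm{A_\lambda\alpha}^2_{L_2(P_\lambda)}\ge4\pi^2\sum_k4^kt_k^2\alpha_k^2\ge12\pi^2\psi(\alpha)^2.
\]
Information for $\psi(\lambda)$ is therefore at least $12\pi^2$ at every point.

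Let $e_m$ be the unit vectors, $w\equiv2^{-k}(e_k+e_{ki})$ and $a_j\equiv2^{-i}e_{kij}$. Since $\chi(s+1)=\chi(s)+1$, translation by $w$ adds one to $Y_{ki}$ and changes no other $Y_m$. Translation by $a_j$ adds one to $Y_{ki}$ and to $Y_{kij}$. Neither affects the phases. Thus
\[
 |F(\lambda+a_j)-F(\lambda+w)|=t_{kij}\to0\quad\text{as }j\to\infty,\qquad\psi(w)=2^{-k}t_k.
\]
Choosing $k$ large given $U$, and then $i$ large given $\delta$, shows that $F$ aliases $\psi$. By Lemma~\ref{lma:baire}, each estimator of $\psi(\lambda)$ is inconsistent outside a meagre set.

The same argument applies with $V=\ell_1(M)$ and $\chi(s)=s$. The $Y_m$ are then linear, and the information form $\sum_mt_m^2Y_m(\alpha)^2+4\pi^2\sum_k4^kt_k^2\alpha_k^2$ is free of $\lambda$. This gives a real-analytic instance of the third case of Theorem~\ref{thm:main}.

\paragraph{Example~\ref{ex:source} (continued).}
Let $P_0$ be a distribution on $\R$ with infinite support, let $2\le q'<\infty$, and let $A$ be the inclusion of the reflexive space $L_{q'}(P_0)$ in $L_2(P_0)$. For a nonzero $g\in L_2(P_0)$, the functional $\psi(\alpha)=\int g\alpha\,dP_0$ has positive information.

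If $q'=2$, or if $P_0$ has a nonatomic part, some orthonormal sequence is bounded in $L_{q'}(P_0)$; in the latter case take Rademacher functions on that part. Then $A$ is not compact, and some model in $\Mod(A)$ has no consistent estimator of $\psi(\lambda)$. Suppose instead that $q'>2$ and $P_0$ is purely atomic. H\"older's inequality gives $\norm{\alpha1_B}_2\le P_0(B)^{1/2-1/q'}\norm{\alpha}_{q'}$, so $A$ is a norm limit of finite-rank operators. Consistency is then guaranteed, though at no fixed rate.

For the density problem, take Lebesgue measure and a compact interval on which $p_0$ is continuous and positive, with a continuous cutoff $u$ that is positive in its interior. The operator $\alpha\mapsto u\alpha/p_0$ is one-to-one, and the functions $\sin(js)$ show that it is not compact. The third case applies to every nonzero $\psi$.

These conclusions concern other models that share the score operators of \citet{perez}. They show that the success of the sample mean under finite variance cannot be deduced from the information calculation.

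\paragraph{Example~\ref{ex:volterra} (continued).}
For $V=L_2[0,1]$, Proposition~\ref{prop:reflexive} places $A$ in the second case of Theorem~\ref{thm:main}. For $V=\mathcal{C}[0,1]$, the set $K$ contains $s\mapsto\min(s,1/2)$. This function is not continuously differentiable, so it lies outside $\Ran(A)$ and the third case applies. Passing to the smaller space leaves $\mathcal{I}=1$ and destroys the guarantee of consistency. The reason is that identification on the smaller space is a weaker assumption.

\section{Conclusion}
\label{sec:conclusion}

The range condition $\dot\psi\in\Ran(A^*)$ characterizes positive information in every normed space, but it does not imply the existence of a consistent estimator, even in identified real-analytic models. For continuous linear functionals on bounded open subsets of a separable Banach space, and constant one-to-one information, the guarantees that information can give depend on $\Ran(A)$ alone. Root-n estimation is guaranteed exactly when this range is finite-dimensional, and consistency exactly when it is $\sigma$-compact. Outside these cases, a sufficient condition has to use features of the model that Fisher information does not record.

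\appendix
\section{Proofs}

I begin with three groups of elementary facts.

\paragraph{Gaussian shifts.}
For $\theta\in\ell_2$, the law $N_\theta$ of $\theta+Z$ is equivalent to $N_0$. Moreover, $(dN_{\theta+h}/dN_\theta)^{1/2}=\exp(W_h/2-|h|^2/4)$, where $W_h\equiv\sum_ph_p(X_p-\theta_p)$ is $N(0,|h|^2)$ under $N_\theta$. This expression equals $1+W_h/2+O(|h|^2)$ in $L_2(N_\theta)$. So the root density is Fr\'echet differentiable in $\theta$, and the score in direction $h$ has norm $|h|$. Pinsker's inequality gives
\begin{equation}\label{eq:tv}
 \sup_B|N_\theta^n(B)-N_{\theta'}^n(B)|\le\tfrac12\sqrt n\,|\theta-\theta'|.
\end{equation}
In a Gaussian model with continuous mean, \eqref{eq:tv} and Fatou's lemma show that, for each $n$ and $c$,
\begin{equation}\label{eq:lsc}
 \lambda\mapsto P_\lambda^n(|T_n-\psi(\lambda)|>c)\quad\text{is lower semicontinuous.}
\end{equation}

\paragraph{Finite-dimensional corrections.}
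Let $E\subseteq H$ be a finite-dimensional subspace with orthogonal projection $\Pi_E$. Since $V$ is dense, $\Pi_E$ maps $V$ onto $E$. Let $J_E\colon H\to V$ be $\Pi_E$ followed by a linear right inverse of $\Pi_E|_V$. Then, for a constant $C_E$,
\begin{equation}\label{eq:correct}
 h-J_Eh\perp E\quad\text{and}\quad\norm{J_Eh}\le C_E|\Pi_Eh|\quad\text{for all }h\in H.
\end{equation}

\paragraph{Admissible subspaces.}
Let $\dim V=\infty$. At most one $e\in H$ satisfies $\psi=(e,\cdot)$ on $V$, and such an $e$ is nonzero. Call a finite-dimensional subspace $E\subseteq H$ \emph{admissible} if it contains no such $e$. In that case $\psi$ does not vanish on $V\cap E^\perp$, since otherwise it would be a linear combination of the functionals $(g,\cdot)$, $g\in E$. Also, $E+\R x$ is admissible for all $x$ outside a finite-dimensional subspace, namely $E+\R e$ when $e$ exists. Such an $x$ can be found in any nonempty open subset of $H$, and in any nonempty open subset of the infinite-dimensional space $V\cap E^\perp$.

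\begin{proof}[Proof of Lemma~\ref{lma:sigma}]
Compactness of $A$ means that $K$ is compact. If also $K\subseteq V$, then $V=\bigcup_nnK$ is $\sigma$-compact. Conversely, let $V=\bigcup_nC_n$ with each $C_n$ compact in $H$. The $C_n$ are closed in $V$, so one of them contains a ball $B(v,\rho)$ by Baire's theorem. Then $K\subseteq(C_n-v)/\rho$, which is a compact subset of $H$ contained in $V$.

The set $K$ is closed, bounded, convex and symmetric in $H$, so its Minkowski functional is a complete norm on its span. If $K\subseteq V$, this is a complete norm on $V$ that is at most $\norm{\cdot}$. The two norms are equivalent by the Open Mapping Theorem, and $K$ is bounded in $V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
List as $K_1,K_2,\ldots$ the sets $v+\rho K$ that are contained in $\Lambda$, with $v$ in a countable dense subset of $V$ and $\rho>0$ rational. By Lemma~\ref{lma:sigma}, they are convex and compact in $H$, and each $\lambda\in\Lambda$ lies in sets $K_l$ of arbitrarily small diameter in $V$. Along a segment with direction $\alpha$, the root density has a derivative of norm $|\alpha|/2$. The mean value inequality gives
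\begin{equation}\label{eq:lip}
 \norm{p_\lambda-p_{\lambda'}}_{L_1(\mu)}\le2\norm{\sqrt{p_\lambda}-\sqrt{p_{\lambda'}}}_{L_2(\mu)}\le|\lambda-\lambda'|\quad\text{for }\lambda,\lambda'\in K_l.
\end{equation}
So the densities of the model have a countable $L_1(\mu)$-dense subset. List as $B_1,B_2,\ldots$ the sets $\{p>p'\}$, with $p$ and $p'$ in this subset. By approximation,
\begin{equation}\label{eq:norming}
 \sup_r\left|\int_{B_r}f\,d\mu\right|=\tfrac12\norm{f}_{L_1(\mu)}
\end{equation}
whenever $f$ is an $L_1(\mu)$-limit of multiples of differences of densities in the model. Thus $d(P,P')\equiv\sum_r2^{-r}|P(B_r)-P'(B_r)|$ is a metric on the model. The empirical measure $\mathbb{P}_n$ satisfies $\operatorname{E}_\lambda d(\mathbb{P}_n,P_\lambda)\le n^{-1/2}$.

Say that $l$ is accepted if $\inf_{\lambda'\in K_l}d(\mathbb{P}_n,P_{\lambda'})\le n^{-1/4}$. If $\lambda\in K_l$, the probability of acceptance tends to one. If $\lambda\notin K_l$, it tends to zero, because compactness, \eqref{eq:lip} and identification give $\inf_{\lambda'\in K_l}d(P_\lambda,P_{\lambda'})>0$.

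Start from the set $\Lambda$. For $l=1,\ldots,n$, intersect the current set with $K_l$ if $l$ is accepted and the intersection is nonempty. Let $\hat\lambda_n$ be a point of the final set, fixed in advance for each of the finitely many outcomes. Suppose that $\lambda\in K_L$. With probability tending to one, the accepted $l\le L$ are exactly those with $\lambda\in K_l$, and then $\hat\lambda_n\in K_L$. Since $K_L$ can have arbitrarily small diameter, $\hat\lambda_n$ is consistent.

Now let $\dim V<\infty$ and $\lambda\in K_l$. I claim that $d(P_{\lambda'},P_\lambda)\ge c|\lambda'-\lambda|$ on $K_l$ for some $c>0$. Otherwise, the ratio tends to zero along a sequence $\lambda_j\ne\lambda$ in $K_l$. Compactness and identification force $\lambda_j\to\lambda$. Along a subsequence, $(\lambda_j-\lambda)/|\lambda_j-\lambda|\to\alpha$ with $|\alpha|=1$. By \eqref{eq:msd}, $(p_{\lambda_j}-p_\lambda)/|\lambda_j-\lambda|$ converges in $L_1(\mu)$ to $f\equiv(A_\lambda\alpha)p_\lambda$. This limit integrates to zero on each $B_r$, so $f=0$ by \eqref{eq:norming}. That contradicts \eqref{eq:info}.

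Redefine $\hat\lambda_n$ as the first minimizer of $d(\mathbb{P}_n,P_{\lambda'})$ over a fixed finite $n^{-1}$-net of the first accepted set among $K_1,\ldots,K_n$, or as a fixed point if none is accepted. With probability tending to one, that set is the first $K_l$ containing $\lambda$. On this event, $c|\hat\lambda_n-\lambda|\le2d(\mathbb{P}_n,P_\lambda)+n^{-1}$. The result follows because the two norms on $V$ are equivalent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:gauss}]
If $x$ and $x+h$ lie in $O$, then
\[
 \sum_p\left(F_p(x+h)-F_p(x)\right)^2\le\int_0^1\sum_p(\nabla F_p(x+sh),h)^2\,ds=|h|^2.
\]
Since $F(0)=0$, the map $F$ takes values in $\ell_2$ and is $1$-Lipschitz. Let $h_t\to h$ in $H$. The vectors $t^{-1}(F(x+th_t)-F(x))$ converge coordinatewise to $F'(x)h\equiv((\nabla F_p(x),h))_p$. Their norms are at most $|h_t|$, which tends to $|h|=|F'(x)h|$. So they converge in $\ell_2$. Composing with the Fr\'echet derivative of the Gaussian shift gives \eqref{eq:msd} and \eqref{eq:info}. Finally, distinct means give distinct distributions.
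\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:nash}]
It suffices to find countably many periodic $C^1$ functions whose form $\sum(\nabla\Psi(x),h)^2$ equals $(S(x)h,h)$, where $S$ is norm-continuous, is constant if $D$ is, and satisfies
\begin{equation}\label{eq:stage}
 \tfrac14D(x)\le S(x)\le\tfrac34D(x).
\end{equation}
Indeed, $D-S$ then meets the hypotheses with $c/4$ in place of $c$, and the step can be repeated. The remainder after $n$ steps lies between $0$ and $(3/4)^nI$, so the functions from all the steps together prove the lemma.

\emph{Step 1: a periodic partition of unity.} I construct points $z_p$ and a locally finite family of periodic $C^1$ functions $\phi_p$, each with bounded gradient, such that
\begin{equation}\label{eq:partition}
 \sum_p\phi_p^2=1,\qquad\phi_p(x)\ne0\implies\norm{D(x)-D(z_p)}\le c/10.
\end{equation}
If $D$ is constant, take the single function $\phi_1=1$. Otherwise the $x_m$ are orthogonal. Let $Q$ be the projection on their orthogonal complement, and put
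\[
 \omega(x)\equiv|Qx|^2+\frac14\sum_m|x_m|^2\sin^2\frac{\pi(x,x_m)}{|x_m|^2}.
\]
As a function of the orthonormal coordinate $s=(x,x_m)/|x_m|$, the $m$th term $f_m$ satisfies $f_m(0)=f_m'(0)=0$, $|f_m''|\le\pi^2/2$, $(f_m')^2\le\pi^2f_m$ and $f_m(s)\ge\operatorname{dist}(s,|x_m|\Z)^2$. Hence $\omega$ is periodic and $C^1$, with $|\nabla\omega|^2\le\pi^2\omega$. Also, $\omega(x)^{1/2}$ is at least the distance from $x$ to the set of finite integer combinations of the $x_m$.

Fix a smooth $\vartheta\colon\R\to[0,\pi/2]$ that equals $\pi/2$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For $z\in H$, choose $\rho_z>0$ such that $\norm{D(x)-D(z)}\le c/10$ when $|x-z|<\rho_z$. Set $\theta_z(x)\equiv\vartheta(\omega(x-z)/\rho_z^2)$. This function is periodic and $C^1$, has bounded gradient, and equals $\pi/2$ on an open neighborhood of $z$. By periodicity of $D$, one has $\norm{D(x)-D(z)}\le c/10$ wherever $\theta_z(x)\neq0$. As $H$ is separable, countably many of these neighborhoods, around $z_1,z_2,\ldots$, cover $H$. Define
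\[
 \phi_p\equiv\sin\theta_{z_p}\prod_{l<p}\cos\theta_{z_l}.
\]
On the $p$th neighborhood, $\phi_l=0$ for $l>p$ and $\sum_{l\le p}\phi_l^2=1-\prod_{l\le p}\cos^2\theta_{z_l}=1$. This gives \eqref{eq:partition}.

\emph{Step 2: constant forms.} The group $G$ has dense span in both cases, since in the orthogonal case it contains each $x_m/|x_m|^2$ and the range of $Q$. Every rational combination of elements of $G$ is a real multiple of an element of $G$. Such multiples are therefore dense in $H$.

Let $R_p\equiv D(z_p)/2$ and let $(e_j)$ be an orthonormal basis. Choose $f_{pj}=b_{pj}g_{pj}$, with $b_{pj}\in\R$ and $g_{pj}\in G$, such that $\sum_j|f_{pj}-R_p^{1/2}e_j|^2\le c/200$. The triangle inequality in $\ell_2$ gives
\[
 \Big|\Big(\sum_j(f_{pj},h)^2\Big)^{1/2}-|R_p^{1/2}h|\Big|\le\sqrt{c/200}\,|h|\le\tfrac1{10}|R_p^{1/2}h|.
\]
So $R_p'\equiv\sum_jf_{pj}\otimes f_{pj}$ satisfies $0.81R_p\le R_p'\le1.21R_p$. Replacing $(b_{pj},g_{pj})$ by $(b_{pj}/N,Ng_{pj})$, for a large integer $N$ depending on $p$ and $j$, does not change $f_{pj}$. Thus one can arrange that $\kappa_p\equiv\sum_jb_{pj}^2/(4\pi^2)$ is finite and $\sum_p\kappa_p\sup_x|\nabla\phi_p(x)|^2\le c/20$.

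\emph{Step 3: the functions.} Consider the periodic functions
\[
 \frac{b_{pj}}{2\pi}\phi_p(x)\cos\big(2\pi(g_{pj},x)\big),\qquad\frac{b_{pj}}{2\pi}\phi_p(x)\sin\big(2\pi(g_{pj},x)\big).
\]
The cross terms cancel within each pair, so their form is given by
\[
 S(x)=\sum_p\phi_p(x)^2R_p'+\sum_p\kappa_p\nabla\phi_p(x)\otimes\nabla\phi_p(x).
\]
It is norm-continuous by local finiteness, and constant if $D$ is. By \eqref{eq:partition}, $0.9D(x)\le D(z_p)\le1.1D(x)$ when $\phi_p(x)\ne0$. The first sum thus lies between $0.36D(x)$ and $0.67D(x)$. The second lies between $0$ and $0.05D(x)$. This proves \eqref{eq:stage}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Choose inductively pairwise orthogonal $x_k\in V$ with $\psi(x_k)>0$, keeping their span admissible at each step. Scale them so that $\norm{x_k}\to0$. Let $\xi_k(x)\equiv(x,x_k)/|x_k|^2$, and let $Q$ be the projection on the orthogonal complement of the $x_k$. Pick $n_k\ge k$ with $2kr_{n_k}<\psi(x_k)$, and set $t_k\equiv\min(|x_k|,n_k^{-1/2})/2$.

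The functions $t_k\xi_k$, together with the coordinates of $Qx/2$ in an orthonormal basis, separate the points of $H$. Their form is a constant $S\le I/4$. Add the functions given by Lemma~\ref{lma:nash} for $D=I-S$. Lemma~\ref{lma:gauss} yields a model in $\Mod(A)$ whose mean satisfies $|F(\lambda+x_k)-F(\lambda)|=t_k$.

The set where an estimator $T_n$ has rate $r_n$ is contained in the union of the sets
\[
 \Lambda_N\equiv\{\lambda\in\Lambda\colon P_\lambda^n(|T_n-\psi(\lambda)|>Nr_n)\le1/3\text{ for all }n\ge N\}.
\]
They are closed in $\Lambda$ by \eqref{eq:lsc}. Suppose that $\lambda$ is interior to $\Lambda_N$. Then $\lambda+x_k\in\Lambda_N$ for some $k\ge N$. For $n=n_k$, the intervals of radius $Nr_n$ around $\psi(\lambda)$ and $\psi(\lambda+x_k)$ are disjoint. So $P_\lambda^n$ and $P^n_{\lambda+x_k}$ differ by at least $1/3$ on some event. But \eqref{eq:tv} bounds the difference by $1/4$. Hence each $\Lambda_N$ is nowhere dense.
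\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:baire}]
Let $C$ be the set where $T_n$ is consistent. It is Borel by \eqref{eq:lsc}, so it has the Baire property. If it is not meagre, there is a nonempty open $U\subseteq\Lambda$ such that $U\setminus C$ is meagre. Take $U'$ and $\varepsilon$ from the definition of aliasing. The sets
\[
 \Lambda_N\equiv\{\lambda\in U'\colon P_\lambda^n(|T_n-\psi(\lambda)|>\varepsilon/4)\le1/3\text{ for all }n\ge N\}
\]
are closed in $U'$ and cover $C\cap U'$, which is not meagre. So some $\Lambda_N$ contains a ball $B(\lambda_0,2\delta)$. Shrink $\delta$ so that $\delta\norm{\psi}\le\varepsilon/4$ and there are $w$ and $a_j$ as in \eqref{eq:alias}.

The open set $B(\lambda_0,\delta)+w$ lies in $U$, so it meets $C$. Fix $\lambda\in B(\lambda_0,\delta)$ with $\lambda+w\in C$. Each $\lambda+a_j$ belongs to $\Lambda_N$, and $\psi(a_j)\le\varepsilon/4$. Therefore
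\[
 P^n_{\lambda+a_j}\big(T_n\le\psi(\lambda)+\varepsilon/2\big)\ge2/3\quad\text{for all }n\ge N\text{ and all }j.
\]
Fix $n$ and let $j\to\infty$. By \eqref{eq:alias} and \eqref{eq:tv}, the same bound holds under $P_{\lambda+w}^n$, for every $n\ge N$. Since $\psi(\lambda+w)\ge\psi(\lambda)+\varepsilon$, this contradicts $\lambda+w\in C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noncompact}]
\emph{Step 1: the periods.} Since $A$ is not compact, there are $c>0$ and vectors $b_n$ in the unit ball of $V$ with $|b_n-b_l|\ge2c$ for $n\ne l$. Given a finite-dimensional $E\subseteq H$, one can choose $b=b_n-b_l$, $n\neq l$, with $\Pi_Eb$ arbitrarily small. By \eqref{eq:correct}, $x=b-J_Eb$ then lies in $V\cap E^\perp$ and satisfies $\norm{x}<3$ and $|x|>c$. With $C\equiv3/c$, the open subset $\{x\colon\norm{x}<C|x|\}$ of $V\cap E^\perp$ is thus nonempty for every $E$. When $E$ is admissible, so is $\{x\colon\psi(x)>0\}$.

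Enumerate $M=\N\cup\N^2\cup\N^3$ and choose pairwise orthogonal $x_m\in V$ one at a time, keeping their span admissible. Use the second open set for $m\in\N$ and the first one otherwise. After multiplying by nonzero scalars,
\begin{gather*}
 \norm{x_k}\le2^{-k},\quad\psi(x_k)>0,\qquad|x_{ki}|=2^{-k},\quad\psi(x_{ki})\ge0,\qquad|x_{kij}|=2^{-i},\\
 \norm{x_{ki}}\le C2^{-k},\qquad\norm{x_{kij}}\le C2^{-i}.
\end{gather*}

\emph{Step 2: the model.} Let $\xi_m(x)\equiv(x,x_m)/|x_m|^2$, and let $Q$ be the projection on the orthogonal complement of the $x_m$. Define $Y_m$ on $H$ by \eqref{eq:Y}, with $\chi(s)=s-\sin(2\pi s)/(2\pi)$. The maps $x\mapsto(\xi_{ki}(x))_i$ and $x\mapsto(\xi_{kij}(x))_j$ are linear and continuous from $H$ to $\ell_2$. Also, $\chi(0)=\chi'(0)=0$ and $|\chi''|\le2\pi$. Hence $Y_m$ is $C^1$, with $|\nabla Y_m(x)|\le L_m(1+|x|)$ for some $L_m\ge1$. Its gradient is periodic because $\chi'$ has period one.

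Let $O\equiv\{x\colon|x|<R\}$ contain $\Lambda$, and choose $t_m>0$ with $(1+R)^2\sum_mt_m^2L_m^2\le1/4$. The functions $t_mY_m$ and the coordinates of $Qx/2$ separate the points of $H$, because \eqref{eq:Y} is triangular. Their form is
\[
 S(x)=\tfrac14Q+\sum_mt_m^2\nabla Y_m(x)\otimes\nabla Y_m(x).
\]
The series converges uniformly on bounded sets. So $S$ is norm-continuous and periodic, and $\norm{S(x)}\le1/2$ on $O$. Set
\[
 D(x)\equiv I-\frac{S(x)}{\max(1,2\norm{S(x)})}.
\]
Then $D$ is norm-continuous and periodic, $I/2\le D\le I$ on $H$, and $S+D=I$ on $O$. Add the functions given by Lemma~\ref{lma:nash} for $D$. Lemma~\ref{lma:gauss} yields a continuous mean $F$ whose Gaussian model is in $\Mod(A)$.

\emph{Step 3: aliasing.} Given $U$, take $B(\lambda_0,2\rho)\subseteq U$ and $k$ with $(1+C)2^{-k}\le\rho$. Put $U'\equiv B(\lambda_0,\rho)$ and $\varepsilon\equiv\psi(x_k)$. For $\delta\le\rho$, choose $i$ with $C2^{-i}\le\delta$, and let $w\equiv x_k+x_{ki}$ and $a_j\equiv x_{kij}$. Then $\norm{w}\le\rho$, $\psi(w)\ge\varepsilon$ and $\norm{a_j}\le\delta$.

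Neither shift changes $Qx$ or the periodic coordinates. Among the $Y_m$, the shift $w$ only adds one to $Y_{ki}$, and $a_j$ only adds one to $Y_{ki}$ and to $Y_{kij}$. Thus $|F(\lambda+a_j)-F(\lambda+w)|=t_{kij}$, which tends to zero as $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ghost}]
Fix $y\in K\setminus V$ and vectors $b_j\in V$ with $\norm{b_j}\le1$ and $|b_j-y|\to0$. Note that $\dim V=\infty$ and that $|(g,y)|\le\norm{g}_*$ for all $g\in H$. Choose a dense sequence $h_1,h_2,\ldots$ in $H$ whose finite spans are all admissible, and let $H_0$ be its linear span.

\emph{Step 1: a separation fact.} Let $L\subseteq V^*$ be a finite-dimensional subspace and let $W\subseteq H$ be finite. I claim that there are $g\in H_0$ and $s\in V$ with
\begin{equation}\label{eq:riesz}
 g\perp W,\quad\norm{g}_*=4,\quad\norm{s}\le1,\quad(g,s)=1,\quad f(s)=0\text{ for all }f\in L.
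\end{equation}
Take a finite subset $W'$ of the unit ball of $V$ with $\max_{v\in W'}|f(v)|\ge\norm{f}/2$ for all $f\in L$. As $H_0$ is infinite-dimensional and $V$ is dense, some $g\in H_0$ is orthogonal to $W\cup W'$ and has $\norm{g}_*=4$. For $f\in L$, the distance in $V^*$ from $(g,\cdot)$ to $f$ is at least $\max(\norm{f}/2,4-\norm{f})\ge4/3$. By the Hahn--Banach Theorem, $(g,\cdot)$ has norm at least $4/3$ on the common kernel of $L$. This gives $s$.

\emph{Step 2: the periods.} Enumerate the pairs $ki$, with $k\ge1$ and $i\ge0$, as $m=1,2,\ldots$, in such a way that $k0$ precedes $ki$ for $i\ge1$. I construct $x_m\in H$, $g_m\in H_0$ and $t_m>0$ such that $(g_l,x_m)$ is one if $l=m$ and zero otherwise, and $t_{m+1}\le t_m/6$.

At step $m$, let $E_m\equiv\operatorname{span}\{g_l,h_l\colon l<m\}$, which is admissible. By \eqref{eq:correct}, for $j$ large the vector $y_m\equiv b_j+J_{E_m}(y-b_j)\in V$ satisfies $\norm{y_m}\le2$ and $y-y_m\perp E_m$. There are two cases.

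If $m=k0$, choose $u_k\in V\cap E_m^\perp$ with $\norm{u_k}\le2^{-k}$ and $\psi(u_k)>0$. Take $t_m$ small enough that, in addition, $12t_m\norm{\psi}\le\psi(u_k)$. This implies $12t_m\le2^{-k}$. Set
\[
 x_{k0}\equiv u_k+t_{k0}(y-y_{k0}).
\]
This vector is orthogonal to $E_m$, and it is nonzero because $y\notin V$. Hence $x_1,\ldots,x_m$ are linearly independent. Since $H_0$ is dense, some $g_m\in H_0$ has $(g_m,x_m)=1$ and $(g_m,x_l)=0$ for $l<m$.

If $m=ki$ with $i\ge1$, let $t_m\equiv t_{m-1}/6$. Apply \eqref{eq:riesz} with $W=\{x_1,\ldots,x_{m-1},y-y_m\}$ and with $L$ spanned by $\psi$ and the functionals given by $E_m$. Set $g_{ki}\equiv2^kg$, $s_{ki}\equiv2^{-k}s$ and
\[
 x_{ki}\equiv s_{ki}-(t_{k0}+t_{ki})(y-y_{ki}).
\]
Then $x_m\perp E_m$, $(g_m,x_m)=1$ and $(g_m,x_l)=0$ for $l<m$. Moreover, $\psi(s_{ki})=0$ and $\norm{g_{ki}}_*=2^{k+2}$.

Since $t_{ki}\le t_{k0}\le2^{-k}/12$, in both cases
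\begin{equation}\label{eq:split}
 x_{ki}=v_{ki}+\tau_{ki}y,\qquad v_{ki}\in V,\quad\norm{v_{ki}}\le2^{1-k},
\end{equation}
where $\tau_{k0}=t_{k0}$ and $\tau_{ki}=-(t_{k0}+t_{ki})$ for $i\ge1$.

Define $q_m\equiv h_m-\sum_{l\le m}(h_m,x_l)g_l$. It is orthogonal to $x_l$ for $l\le m$ by biorthogonality, and for $l>m$ because $q_m\in E_l$. The $g_m$ and $q_m$ together span $H_0$, and they belong to the group $G$ of Lemma~\ref{lma:nash}. So $G$ has dense span.

\emph{Step 3: the model.} Let $\varphi\colon\R\to[0,\pi/2)$ be smooth and vanish exactly on $[-5/4,5/4]$. With $\sigma(s)\equiv\int_0^s\cos\varphi$, define
\[
 \Gamma(s)\equiv\left(\frac{\cos(2\pi\sigma(s))}{2\pi},\ \frac{\sin(2\pi\sigma(s))}{2\pi},\ \int_0^s\sin\varphi\right).
\]
This is a smooth curve of unit speed. For $s\ne s'$,
\begin{equation}\label{eq:coil}
 \Gamma(s)=\Gamma(s')\iff s,s'\in[-5/4,5/4]\text{ and }s-s'\in\Z.
\end{equation}
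Let $\mathcal{G}_k$ consist of the vectors $g_{ki}$, $i\ge0$, and of all sums $\pm g_{ki}\pm g_{ki'}\pm g_{ki''}$ with distinct $i,i',i''\ge1$. This set is countable, and $N_k\equiv\sup_{g\in\mathcal{G}_k}\norm{g}_*$ is finite. Fix a dense sequence $z_1,z_2,\ldots$ in $V$, and consider the functions
\begin{equation}\label{eq:coords}
 x\mapsto\eta_{k,g}\,\Gamma\big((g,x-z_k)\big)\quad(k\ge1,\ g\in\mathcal{G}_k),\qquad x\mapsto\eta_m\,(q_m,x)\quad(m\ge1).
\end{equation}
Their form is the constant $S=\sum\eta_{k,g}^2\,g\otimes g+\sum\eta_m^2\,q_m\otimes q_m$. Choose the weights $\eta>0$ so small that $S\le I/2$. Add the functions given by Lemma~\ref{lma:nash} for $D=I-S$. Lemma~\ref{lma:gauss}, with $O=H$, yields a $1$-Lipschitz map $F\colon H\to\ell_2$.

\emph{Step 4: identification.} Let $\lambda,\lambda'\in V$ satisfy $F(\lambda)=F(\lambda')$, and put $v\equiv\lambda'-\lambda$ and $n_m\equiv(g_m,v)$. By \eqref{eq:coil} and \eqref{eq:coords}, $(q_m,v)=0$ for all $m$, and $(g,v)$ is an integer of modulus at most two for all $g\in\mathcal{G}_k$. So the $n_m$ are integers, $|n_{k0}|\le2$, and $|n_{ki}|+|n_{ki'}|+|n_{ki''}|\le2$ for distinct $i,i',i''\ge1$. It follows that $\sum_{i\ge1}|n_{ki}|\le2$ for each $k$.

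By \eqref{eq:split}, the series $\sum_mn_mv_m$ converges absolutely in the Banach space $V$, and $\tau\equiv\sum_mn_m\tau_m$ converges absolutely. The vector $v-\sum_mn_mx_m$ is orthogonal to every $g_m$ and $q_m$, so it is zero. Hence $\tau y=v-\sum_mn_mv_m\in V$, which forces $\tau=0$. Now
\[
 \tau=\sum_k\Big(n_{k0}-\sum_{i\ge1}n_{ki}\Big)t_{k0}-\sum_k\sum_{i\ge1}n_{ki}t_{ki}.
\]
This is a combination of the $t_m$ with integer coefficients of modulus at most four. Since $4\sum_{l>m}t_l\le4t_m/5$, a first nonzero term would exceed all the later ones together. So all the coefficients vanish. Thus $n_m=0$ for every $m$, and $v=0$. By Lemma~\ref{lma:gauss}, the Gaussian model with mean $F$ is in $\Mod(A)$.

\emph{Step 5: aliasing.} Given $U$, take $B(\lambda_0,3\rho)\subseteq U$ and $k$ with $z_k\in B(\lambda_0,\rho)$ and $3\cdot2^{-k}\le\rho$. Put $\rho'\equiv\min(\rho,1/(8N_k))$, $U'\equiv B(z_k,\rho')$ and $\varepsilon\equiv\psi(u_k)/2$. For $\delta\le\rho'$, choose $i\ge1$ with $t_{ki}\le\delta$, and set
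\[
 a_j\equiv t_{ki}b_j,\qquad w\equiv u_k+s_{ki}-t_{k0}y_{k0}+(t_{k0}+t_{ki})y_{ki}.
\]
The last two terms of $w$ have total norm at most $6t_{k0}$. Hence $\norm{w}\le\rho$ and $\psi(w)\ge\varepsilon$. Also $\norm{a_j}\le\delta$, and both $U'+w$ and $U'+a_j$ lie in $U$.

Let $\lambda\in U'$ and $x\equiv\lambda+t_{ki}y$. By construction, $\lambda+w=x+x_{k0}+x_{ki}$. Translation by $x_{k0}+x_{ki}$ does not affect the periodic coordinates, the functions $(q_m,\cdot)$, or the functions $(g,\cdot)$ with $g\in\mathcal{G}_l$ and $l\ne k$. For $g\in\mathcal{G}_k$,
\[
 |(g,x-z_k)|\le2\rho'N_k\le1/4\quad\text{and}\quad(g,x_{k0}+x_{ki})\in\{-1,0,1\}.
\]
By \eqref{eq:coil}, the corresponding coordinates are unchanged too. Thus $F(\lambda+w)=F(x)$. Finally, $\lambda+a_j\to x$ in $H$, so $F(\lambda+a_j)\to F(\lambda+w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A finite-dimensional range is $\sigma$-compact. The existence statements follow from Proposition~\ref{prop:positive} with $T_n=\psi(\hat\lambda_n)$. The statement on rates is Proposition~\ref{prop:slow}. If $\Ran(A)$ is not $\sigma$-compact, Lemma~\ref{lma:sigma} shows that Proposition~\ref{prop:noncompact} or Proposition~\ref{prop:ghost} applies, and Lemma~\ref{lma:baire} completes the proof.
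\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reflexive}]
If $V$ is reflexive, the image of its closed unit ball is weakly compact in $H$, hence closed. So $K\subseteq V$, and the first claim follows from Lemma~\ref{lma:sigma}.

If $V$ is not reflexive, take $z\in V^{**}\setminus V$ of norm one. The kernel of $z$ separates the points of $V$, because a vector annihilated by that kernel is a multiple of $z$. By separability, countably many $f_1,f_2,\ldots$ of norm one in the kernel already separate points. Choose $f_0\in V^*$ with $z(f_0)=1$. The operator $Av\equiv(2^{-j}f_j(v))_{j\ge0}$ is compact and one-to-one. By Goldstine's Theorem, there are $b_n$ in the unit ball of $V$ with $f_j(b_n)\to z(f_j)$ for each $j$. Then $Ab_n\to(1,0,0,\ldots)$ in $\ell_2$. This limit is not in $\Ran(A)$, since $f_1,f_2,\ldots$ separate points. Lemma~\ref{lma:sigma} gives the second claim.

For the last claim, it only remains to produce a one-to-one operator that is not compact from an arbitrary non-compact $T\colon V\to\ell_2$. Take a sequence $f_j$ of norm one in $V^*$ that separates points, and use $v\mapsto(Tv,(2^{-j}f_j(v))_j)$.
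\end{proof}

\end{document}
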